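# The Saturation Threshold of BIC in High-Dimensional Stepwise Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the number of candidate variables $p$ exceeds the sample size $n$, a forward search stopped by BIC may continue until it interpolates the data. We determine when this happens. For a Gaussian design there is a sharp transition at $p=\sqrt{2\pi}\,(n/\log n)^{3/2}$. Below it the search stops within $O(n/\log^2 n)$ steps and estimates the mean and the error variance consistently. Above it the search selects $n$ variables, and backward deletion removes none. No design can lower this threshold by more than a constant factor. For a general penalty on the logarithm of the residual sum of squares, the critical penalty is $2\log(p/n)+3\log\log(p/n)+\log(4/\pi)+o(1)$ for the Gaussian design, and adding $9/2$ to it stops the search on every design. We also obtain the phase diagram of the criterion BICC of An, Huang, Yao and Zhang, whose behaviour for $p>n$ was left open.

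**Keywords:** backward deletion, BIC, BICC, forward addition, minimal penalty, Ornstein–Uhlenbeck process, phase transition, spurious correlation.

## 1 Introduction

A routine way to build a regression model is to add variables one at a time until an information criterion stops decreasing. If the error variance is unknown, the criterion involves the logarithm of the residual sum of squares. With $p>n$ its global minimum is typically $-\infty$, attained by any model that interpolates the data. The procedure is then useful only if it is caught in a local minimum on the way.

An, Huang, Yao and Zhang, henceforth An et al., pointed out that BIC may overfit severely when $p$ is close to or larger than $n$, and proposed two repairs. Their BICP raises the penalty from $\log n$ to $2\log p$. Their BICC keeps the penalty and inserts a constant in the logarithm. They proved selection consistency for BICP. BICC did better in most of their simulations, but its theory for $p\ge n$ was left open.

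In this paper we ask at what point the unrepaired search ceases to stop. The answer is far beyond $p=n$. For a sparse signal and any design, forward search with BIC stops early and predicts consistently whenever $p=o\{(n/\log n)^{3/2}\}$. For a Gaussian design, the size of the selected model jumps from $O(n/\log^2n)$ to $n$ as $p$ crosses $\sqrt{2\pi}(n/\log n)^{3/2}$. The cause is a chain reaction. Each noise variable that enters rotates the residual vector, and the rotation makes further noise variables significant. The constant in BICC checks this reaction, and we compute where it does so.

Existing theory addresses other thresholds. BIC can lose selection consistency once $p$ exceeds $\sqrt n$ (Chen and Chen, 2008). Stopping rules with penalties of order at least $\log p$ were justified by Wang (2009), Ing and Lai (2011) and Kozbur (2020), and Su (2018) located the first false selection. Birgé and Massart (2007) and Baraud, Giraud and Huet (2009) found, to first order, the minimal penalties under which a global minimizer has good risk. Fan, Guo and Hao (2012) showed how spurious correlations bias variance estimates. Fan, Shao and Zhou (2018) showed that, for uncorrelated regressors, the first $k$ gains of best subset regression on pure noise behave like the largest of $p$ independent $\chi^2_1$ variables, provided $k^2\log p=o(n^{1/7})$. Our transition is decided after $n^{1-o(1)}$ steps, where such a description gives the wrong power of $\log n$.

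Our method builds on Fletcher and Rangan (2012), who represented the correlations of a Gaussian noise column with successive residuals by a normalized Brownian motion, along a path of true variables. The same correlation structure is used for matching pursuit in a recent preprint (arXiv:2612.10720), which identifies the largest noise correlation to first order. First-order rates for the greedy fitting of noise also appear in source coding (Venkataramanan, Sarkar and Tatikonda, 2014). Here the representation must hold while the noise variables themselves drive the search, and the critical level must be found up to an additive $o(1)$.

Section 2 describes the procedure and the mechanism. Section 3 compares our formulas with published simulations. The theorems are stated in section 4 and proved in the Appendix.

## 2 Methodology

### 2.1 Model

Let
$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2\mathbf I_n),\tag{1}$$
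where $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ is independent of $\boldsymbol\varepsilon$ and $\sigma>0$ is fixed. Write $\boldsymbol\mu=\mathbf X\boldsymbol\beta$, $\mathcal I=\{j:\beta_j\neq0\}$ and $d=|\mathcal I|$. Variables outside $\mathcal I$ are called noise variables. For a model $\mathcal J$, let $\mathbf P_{\mathcal J}$ be the projection onto the span of its columns, and put $L(\mathcal J)=\|\mathbf P^\perp_{\mathcal J}\mathbf y\|^2$.

### 2.2 Algorithm

We consider the criteria
$$\mathrm{IC}(\mathcal J)=\log\{L(\mathcal J)/n+c_0\}+a|\mathcal J|/n.\tag{2}$$
BIC has $(a,c_0)=(\log n,0)$, BICP has $(a,c_0)=(2\log p,0)$, and BICC has $a=\log n$ and $c_0>0$.

**Stage I – Forward addition.** Put $\mathcal J_0=\emptyset$. For $0\le k<n$ let $\mathcal J_{k+1}=\mathcal J_k\cup\{j_{k+1}\}$, where $j_{k+1}\notin\mathcal J_k$ minimizes the residual sum of squares. Let $\widetilde k$ be the first $k$ with $\mathrm{IC}(\mathcal J_{k+1})\ge \mathrm{IC}(\mathcal J_k)$, or $\widetilde k=n$ if there is none. Set $\widehat{\mathcal I}_1=\mathcal J_{\widetilde k}$.

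**Stage II – Backward deletion.** Starting from $\widehat{\mathcal I}_1$, repeatedly remove the variable whose removal raises $L$ least, for as long as IC does not increase. Call the result $\widehat{\mathcal I}_2$.

Write $L_k=L(\mathcal J_k)$ and
$$D_{j,k}=n\log\frac{L_k}{L(\mathcal J_k\cup\{j\})},\qquad D_k=\max_jD_{j,k},\qquad s_k=\log\frac{L_0}{L_k}.\tag{3}$$
Thus $s_{k+1}-s_k=D_k/n$. When $c_0=0$, Stage I stops at the first $k$ with $D_k\le a$. Hence $\min_{k<n}D_k$ is the smallest penalty that prevents saturation.

### 2.3 Saturation of the forward search: heuristics

Suppose the design is Gaussian and $k\ll n$. Let $\phi$ be the standard normal density and put $b=\sqrt a$. A noise variable has $D_{j,k}\approx Z_j(s_k)^2$, where the $Z_j$ are independent stationary Ornstein–Uhlenbeck (OU) processes with covariance $e^{-|s-s'|/2}$. The logarithm in (2) is thus the natural clock of the search.

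For large $b$, each $Z_j$ leaves $(-b,b)$ at rate about $b\phi(b)$. A selection at level $b$ advances the clock by $a/n$. It therefore makes about
$$R=p\,b\phi(b)\,a/n\tag{4}$$
new variables significant. One expects the search to die out if $R<1$ and to sustain itself if $R>1$. Put
$$a_*=2\log(p/n)+3\log\log(p/n)+\log(4/\pi).\tag{5}$$
A direct calculation shows that $R\to e^{-t/2}$ if $a=a_*+t$ with $t$ fixed and $p/n\to\infty$.

The difficulty is that a significant variable may become insignificant again while it waits to be selected. The proof of Theorem 1 shows that this does not move the threshold.

## 3 Numerical properties

We report no new simulations. The comparisons below use Example 1 of An et al., which has a Gaussian design. They are only indicative, since our limits are approached at logarithmic rates.

The threshold $\sqrt{2\pi}(n/\log n)^{3/2}$ is about $581$ for $n=200$ and $3282$ for $n=800$. An et al. used $p\ge1000$ and $p\ge10000$ respectively, so all their settings lie on the saturating side for BIC.

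For BICC they took $c_0$ to be $0.2$ times the sample variance of $y$. With $(n,p,d)=(800,10000,25)$ their coefficients have $E\|\boldsymbol\beta\|^2\approx43.7$, so $c_0/\sigma^2\approx0.2(1+43.7/\sigma^2)$. Theorem 3 below says that BICC starts to admit noise variables when $\theta=\log p/\log n-(1+c_0/\sigma^2)/2$ becomes positive. Table 1 shows that BICC loses its advantage over BICP at this change of sign.

*Table 1: The exponent $\theta$, and the mean relative error rates in Tables 2 and 3 of An et al.*

| $\sigma^2$ | 1 | 4 | 9 | 16 | 25 |
|---|---|---|---|---|---|
| $\theta$ | −3.60 | −0.32 | 0.29 | 0.50 | 0.60 |
| BICC | 0.0016 | 0.0063 | 0.0569 | 0.1648 | 0.2811 |
| BICP | 0.0042 | 0.0067 | 0.0485 | 0.1383 | 0.2691 |

## 4 Main theoretical results

We abbreviate "with probability tending to 1" to w.h.p. The following conditions are used.

**C1** (Dimension and sparsity) $\log p/\log n\to\alpha\in(1,\infty)$ and $d+\|\boldsymbol\beta\|_1^2=o(n/\log^3n)$.

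**C2** (Gaussian design) The entries of $\mathbf X$ are independent $N(0,1)$.

**C3** (Arbitrary design) $\mathbf X$ is nonrandom, and $\|\mathbf x_j\|^2\le2n$ for $j\in\mathcal I$.

Condition C3 only fixes the scale of the columns. We say that *the fit is consistent* if, for both $\widehat{\mathcal I}=\widehat{\mathcal I}_1$ and $\widehat{\mathcal I}=\widehat{\mathcal I}_2$,
$$L(\widehat{\mathcal I})/n\xrightarrow{P}\sigma^2,\qquad \|\mathbf P_{\widehat{\mathcal I}}\mathbf y-\boldsymbol\mu\|^2/n\xrightarrow{P}0.\tag{6}$$

**Theorem 1** *Assume C1, C2 and $c_0=0$. Then*
$$\min_{0\le k<n}D_k=a_*+o_P(1).\tag{7}$$
*More precisely, fix $t>0$.*

*(i) If $a\le a_*-t$, then w.h.p. $\widetilde k=n$ and $\widehat{\mathcal I}_2=\widehat{\mathcal I}_1$.*

*(ii) If $a\ge a_*+t$, then w.h.p. $\widetilde k\le Kn/\log^2n$ for a constant $K=K(t,\alpha)$. If also $a=O(\log n)$, the fit is consistent.*

The next theorem shows that no design needs an appreciably larger penalty.

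**Theorem 2** *Assume C1, C3 and $c_0=0$.*

*(i) If $a\ge a_*+9/2$, then w.h.p. $\widetilde k\le3n/a_*$.*

*(ii) If $a-a_*\to\infty$ and $a=O(\log n)$, then $\widetilde k=o_P(n/\log n)$ and the fit is consistent.*

Write $p=\lambda_n(n/\log n)^{3/2}$. Then
$$a_*-\log n=2\log(\lambda_n/\sqrt{2\pi})+3\log(2\alpha-2)+o(1).$$
The middle term vanishes if $\alpha=3/2$, and otherwise $|\log\lambda_n|\to\infty$. This gives the following.

**Corollary 1** *Let BIC be used, and assume C1.*

*(i) Under C2, the search saturates w.h.p. if $\liminf\lambda_n>\sqrt{2\pi}$. If $\limsup\lambda_n<\sqrt{2\pi}$, then $\widetilde k=O_P(n/\log^2n)$ and the fit is consistent.*

*(ii) Under C3, $\widetilde k=O_P(n/\log n)$ if $\limsup\lambda_n\le1/4$, and the fit is consistent if $\lambda_n\to0$.*

For BICC the jump is replaced by three phases.

**Theorem 3** *Assume C1, C2 and $a=\log n$. Let $c_0$ be possibly data dependent, with $c_0/\sigma^2\xrightarrow{P}c\in(0,\infty)$, and put $\theta=\alpha-(1+c)/2$. Let $\widehat{\mathcal I}$ be $\widehat{\mathcal I}_1$, $\widehat{\mathcal I}_2$ or a global minimizer of (2).*

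*(i) Let $v=1$ if $\theta\le1$, and $v=c/(2\alpha-3)<1$ if $\theta>1$. Then*
$$\frac{L(\widehat{\mathcal I})}{n\sigma^2}\xrightarrow{P}v,\qquad \frac{|\widehat{\mathcal I}|\log n}{n}\xrightarrow{P}\frac{\log(1/v)}{2\alpha-2}.\tag{8}$$

*(ii) Suppose that $d$ and the nonzero coefficients are fixed. If $\theta<0$, then $\widehat{\mathcal I}=\mathcal I$ w.h.p. If $0<\theta<1$, then $\widehat{\mathcal I}\supset\mathcal I$ w.h.p. and $|\widehat{\mathcal I}\setminus\mathcal I|=n^{\theta+o_P(1)}$.*

**Remark 1.** (i) The order $n/\log^2n$ in Theorem 1(ii) is attained when $a=a_*+t$; see Step 1 of its proof. In Theorem 1(i) the two limits in (6) become $0$ and $\sigma^2$.

(ii) The BICP penalty exceeds $a_*$ by about $2\log n$. Almost all of this excess serves to exclude false variables, and is not needed for consistency of the fit.

(iii) When $\theta>1$, the residual variance under BICC is asymptotically $c_0/(2\alpha-3)$. It then reflects the tuning constant instead of the noise level. Exhaustive search gives the same answer.

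(iv) By Corollary 1, the critical value of $\lambda_n$ for the least favourable design lies between $1/4$ and $\sqrt{2\pi}$. We do not know its exact value.

## 5 Appendix

Throughout, C1 holds, $\gamma=2\alpha-2$ and $m=\lfloor n/2\rfloor$. Note that $a_*\sim\gamma\log n$. The first two lemmas hold for any design satisfying C3. Under C2 they apply conditionally on $\mathbf X$, because $\max_j\|\mathbf x_j\|^2=n+o_P(n)$. Define
$$M_k=\max_{|\mathcal J|\le k}\log\{L(\mathcal I)/L(\mathcal I\cup\mathcal J)\}.$$

**Lemma 1** *If $k\ge1$ and $k/(n-d)<1-e^{-x}$, then*
$$P\{M_k\ge x\}\le e^{-x(n-d)/2}\big\{e^3p^2n(e^x-1)/k^3\big\}^{k/2}.\tag{9}$$

**Proof of Lemma 1.** Let $\nu=n-\mathrm{rank}(\mathbf X_{\mathcal I})$. For $|\mathcal J|=k$, the ratio $L(\mathcal I\cup\mathcal J)/L(\mathcal I)$ is the squared length of the projection of a uniform unit vector in $\mathbb R^\nu$ onto a subspace of dimension at least $\nu-k$. By Lemma 2.2 of Dasgupta and Gupta (2003), for $\zeta<1-k/\nu$ such a variable is at most $\zeta$ with probability at most
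$$\{\zeta\nu/(\nu-k)\}^{(\nu-k)/2}\{(1-\zeta)\nu/k\}^{k/2}.$$
Take $\zeta=e^{-x}$, use $\{\nu/(\nu-k)\}^{\nu-k}\le e^k$, and multiply by $\binom pk\le(ep/k)^k$. □

We record two consequences. For fixed $q,C>0$, uniformly in $1\le k\le Cn/\log n$,
$$P\{M_k\ge qk\log n/n\}\le\big(n^{\alpha-q/2+o(1)}/k\big)^k.\tag{10}$$
Also, (9) gives $M_m\le2\alpha\log n$ w.h.p. Since $L(\mathcal I)/n\xrightarrow{P}\sigma^2$ and $L_0\le n^2$ w.h.p., it follows that
$$s_m\le S_n\equiv(2\alpha+2)\log n\quad\text{w.h.p.}\tag{11}$$

Part (a) of the next lemma is the standard greedy approximation argument; see Barron et al. (2008).

**Lemma 2** *(a) There is a nonrandom $k_1=o(n/\log^2n)$ with $L_{k_1}\le L(\mathcal I)\{1+o_P(1/\log n)\}$.*

*(b) If $a=O(\log n)$ and $c_0=O_P(1)$, then $L_{\widetilde k}\le n\sigma^2+o_P(n)$.*

*(c) If $a=O(\log n)$, $c_0=0$ and $\widetilde k=o_P(n/\log n)$, the fit is consistent.*

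**Proof of Lemma 2.** Let $\mathbf r_k=\mathbf P^\perp_{\mathcal J_k}\mathbf y$ and $\Delta_k=L_k-\|\boldsymbol\varepsilon\|^2$. The choice of $j_{k+1}$ gives $(\mathbf r_k'\mathbf x_j)^2\le2n(L_k-L_{k+1})$ for $j\in\mathcal I$. Hence
$$\Delta_k\le2\mathbf r_k'(\mathbf r_k-\boldsymbol\varepsilon)=2\mathbf r_k'\boldsymbol\mu\le\{8n\|\boldsymbol\beta\|_1^2(L_k-L_{k+1})\}^{1/2}.\tag{12}$$
While $\Delta_{k+1}>0$, this yields $1/\Delta_{k+1}-1/\Delta_k\ge1/(8n\|\boldsymbol\beta\|_1^2)$. So $\Delta_k\le8n\|\boldsymbol\beta\|_1^2/k$. By C1 we may choose $k_1$ with $1+\|\boldsymbol\beta\|_1^2\log n\ll k_1\ll n/\log^2n$. As $\|\boldsymbol\varepsilon\|^2-L(\mathcal I)=O_P(d)$, (a) follows.

If $\widetilde k=n$, (b) follows from (a). Otherwise $L_{\widetilde k}-L_{\widetilde k+1}\le(a/n)(L_{\widetilde k}+nc_0)$. Inserting this in (12) and using $a\|\boldsymbol\beta\|_1^2=o(n)$ gives (b).

For (c), we have $\mathrm{IC}(\widehat{\mathcal I}_2)\le \mathrm{IC}(\widehat{\mathcal I}_1)\le\log\sigma^2+o_P(1)$. Thus $L(\widehat{\mathcal I})\le n\sigma^2+o_P(n)$ for both estimators. With $\mathcal A=\widehat{\mathcal I}\cup\mathcal I$, (10) gives $L(\widehat{\mathcal I})\ge L(\mathcal A)\ge n\sigma^2-o_P(n)$. Finally,
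$$\|\mathbf P_{\widehat{\mathcal I}}\mathbf y-\boldsymbol\mu\|\le\{L(\widehat{\mathcal I})-L(\mathcal A)\}^{1/2}+\{\|\boldsymbol\varepsilon\|^2-L(\mathcal A)\}^{1/2}=o_P(\sqrt n).\qquad\square$$

Three further lemmas are needed for the Gaussian design. Lemma 3 couples the search with OU processes, Lemma 4 estimates their exit times, and Lemma 5 bounds all gains from below. An OU process always means a solution of $dZ=-\frac12Z\,ds+dW$. Put $\delta=n^{-2/5}$.

**Lemma 3** *Under C2, on an enlarged probability space there are independent stationary OU processes $Z_j$, $j\notin\mathcal I$, with the following properties.*

*(a) W.h.p., for all $k\le m$ and $j\notin\mathcal I\cup\mathcal J_k$,*
$$\Big|\sqrt{(1-k/n)D_{j,k}}-|Z_j(s_k)|\Big|\le\delta.\tag{13}$$

*(b) Consider the processes $Z_{j_{k+1}}(s_k+\cdot)$ with $k<m$ and $j_{k+1}\notin\mathcal I$. There is a $\sigma$-field $\mathcal H$, determining the data and the initial values of these processes, given which they are independent OU processes.*

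*(c) W.h.p., $\|\mathbf P^\perp_{\mathcal J_m}\mathbf x_j\|^2\le0.6n$ for all $j\notin\mathcal I$.*

**Proof of Lemma 3.** Let $\mathbf u_k=\mathbf r_k/\|\mathbf r_k\|$, and let $V_k$ be the $(k+1)$-dimensional span of $\mathbf y$ and $\mathbf X_{\mathcal J_k}$. For $j\notin\mathcal I\cup\mathcal J_k$ put $z_{j,k}=\mathbf x_j'\mathbf u_k$ and $w_{j,k}=\|\mathbf P^\perp_{V_k}\mathbf x_j\|$. Then
$$\|\mathbf P^\perp_{\mathcal J_k}\mathbf x_j\|^2=z_{j,k}^2+w_{j,k}^2,\qquad D_{j,k}=n\log(1+z_{j,k}^2/w_{j,k}^2).\tag{14}$$
Since $\mathbf r_{k+1}'\mathbf r_k=L_{k+1}$, we have $\mathbf u_{k+1}=\rho_k\mathbf u_k+(1-\rho_k^2)^{1/2}\mathbf e_k$. Here $\rho_k=e^{-(s_{k+1}-s_k)/2}$ and $\mathbf e_k$ is a unit vector in $V_{k+1}\cap V_k^\perp$. With $\xi_{j,k}=\mathbf e_k'\mathbf x_j/w_{j,k}$, this gives
$$z_{j,k+1}=\rho_kz_{j,k}+(1-\rho_k^2)^{1/2}w_{j,k}\xi_{j,k},\qquad j\notin\mathcal I\cup\mathcal J_{k+1}.\tag{15}$$

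*Conditional laws.* Let $\mathcal F_k$ be generated by $\mathbf y$, $\mathbf X_{\mathcal I}$, the first $k$ selected indices and columns, and all the $\mathbf P_{V_k}\mathbf x_j$ and $w_{j,k}$. By (14), $j_{k+1}$ and $s_{k+1}$ are $\mathcal F_k$-measurable.

We claim that, given $\mathcal F_k$, the directions $\mathbf P^\perp_{V_k}\mathbf x_j/w_{j,k}$ for $j\notin\mathcal I\cup\mathcal J_k$ are independent and uniform on the unit sphere of $V_k^\perp$. This is clear for $k=0$. To pass to $\mathcal F_{k+1}$, first reveal $\mathbf x_{j_{k+1}}$. This fixes $\mathbf e_k$ and leaves the law of the other directions unchanged. Then reveal their coordinates $\xi_{j,k}$ along $\mathbf e_k$. Their remaining parts have independent uniform directions in $V_{k+1}^\perp$, which proves the claim by induction.

*Construction.* Take additional independent variables $\chi_{j,k}>0$ with $\chi_{j,k}^2\sim\chi^2_{n-k-1}$. Given the past, the products $\chi_{j,k}\xi_{j,k}$ are independent $N(0,1)$. Set $Z_j(0)=z_{j,0}$ and, for $k<m$ and $j\notin\mathcal I\cup\mathcal J_{k+1}$,
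$$Z_j(s_{k+1})=\rho_kZ_j(s_k)+(1-\rho_k^2)^{1/2}\chi_{j,k}\xi_{j,k}.$$
Interpolate by conditionally independent OU bridges. If $j=j_{k+1}$, continue $Z_j$ beyond $s_k$ using a new independent Brownian motion. Do the same beyond $s_m$ for $j\notin\mathcal J_m$.

Given everything constructed up to $s_k$, the time $s_{k+1}$ is known and the paths on $[s_k,s_{k+1}]$ are independent OU paths. By the Markov property and induction on $k$, the $Z_j$ are independent stationary OU processes. Part (b) holds with $\mathcal H$ generated by all the randomness except the continuing Brownian motions.

*Error bounds.* If $j\notin\mathcal I\cup\mathcal J_k$, the first $k$ steps agree with those of the search run without column $j$, which is independent of $\mathbf x_j$. On this event $z_{j,k}$ and $w_{j,k}^2$ therefore coincide with an $N(0,1)$ and a $\chi^2_{n-k-1}$ variable. A union bound shows that w.h.p., for all relevant $j$ and $k\le m$,
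$$|z_{j,k}|,\quad|w_{j,k}-\sqrt{n-k}|,\quad|\chi_{j,k}-\sqrt{n-k}|,\quad\sqrt n\,|\xi_{j,k}|\ \le\ C\sqrt{\log n}.$$
With (14), this proves (c) and shows that $\sqrt{(1-k/n)D_{j,k}}=|z_{j,k}|+O(n^{-1/2}\log n)$. By (15),
$$z_{j,k}-Z_j(s_k)=\sum_{l<k}e^{-(s_k-s_{l+1})/2}Y_{j,l},\qquad Y_{j,l}=(1-\rho_l^2)^{1/2}(w_{j,l}-\chi_{j,l})\xi_{j,l},$$
where we set $Y_{j,l}=0$ if $j\in\mathcal J_{l+1}$.

Each $Y_{j,l}$ is symmetric given the past. Hence $\exp\sum_{l<k}(\pm\sqrt nY_{j,l}-nY_{j,l}^2/2)$ are supermartingales. Since $1-\rho_l^2\le s_{l+1}-s_l$, (11) gives $\max_jn\sum_{l<m}Y_{j,l}^2=O(\log^3n)$ w.h.p. By the maximal inequality and a union bound over $j$, all partial sums of the $Y_{j,l}$ are $O(n^{-1/2}\log^3n)$ w.h.p. The weights in the last display are monotone and at most 1, so summation by parts proves (a). □

The rate $b\phi(b)$ below is classical (Pickands, 1969). We prove the two forms we need.

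**Lemma 4** *Let $Z$ be a stationary OU process and $\tau=\inf\{s\ge0:|Z(s)|\ge b\}$.*

*(a) For $0<\kappa<b^2$ and $H\ge0$,*
$$P\{\tau\le H\}\le b\phi(b)\{H/(1-e^{-\kappa})+2e^\kappa/b^2\}.$$

*(b) As $b\to\infty$, the density of $\tau$ at $s$ is at least $\{1-o(1)\}b\phi(b)P\{\tau>s\}$, uniformly in $s>0$.*

**Proof of Lemma 4.** The semigroup $Q_s$ of $Z$ killed at $\pm b$ is positivity preserving and self-adjoint on $L^2((-b,b),\phi)$. It has Dirichlet form $\mathcal E(g)=\frac12\int (g')^2\phi$ and eigenvalues $e^{-\Lambda_is}$ with $0<\Lambda_1<\Lambda_2<\cdots$.

If $0\le g\le1$ is Lipschitz and vanishes at $\pm b$, then
$$P\{\tau>H\}=\langle1,Q_H1\rangle\ge\langle g,Q_Hg\rangle\ge\|g\|^2-H\mathcal E(g).$$
Take $g(z)=\min\{1,(1-e^{-x})/(1-e^{-\kappa})\}$ with $x=b(b-|z|)$. The bound $\phi(z)\le\phi(b)e^x$ holds for all real $z$. It gives $\mathcal E(g)\le b\phi(b)/(1-e^{-\kappa})$ and $1-\|g\|^2\le2e^\kappa\phi(b)/b$, proving (a).

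The function $\langle1,Q_s1\rangle$ is a nonnegative combination of the $e^{-\Lambda_is}$. Thus the density is at least $\Lambda_1P\{\tau>s\}$. Started from the quasi-stationary law, $\tau$ has mean $1/\Lambda_1$. Therefore
$$\frac1{\Lambda_1}\le\sup_zE_z\tau=2\int_0^be^{z^2/2}\int_0^ze^{-x^2/2}\,dx\,dz\le\frac{1+o(1)}{b\phi(b)}.\qquad\square$$

The last lemma rests on a bound for the inradius of a random polytope, of a kind going back to Gluskin (1989).

**Lemma 5** *Under C2, uniformly in $k<n$,*
$$D_k\ge n(1-L_{k+1}/L_k)\ge\{\gamma-o_P(1)\}\log n.$$
*Moreover, w.h.p. $D_k\ge1.5\gamma\log n$ for all $m\le k<n$.*

**Proof of Lemma 5.** Fix $\epsilon\in(0,\gamma)$ and a unit vector $\mathbf u$. The probability that $(\mathbf x_j'\mathbf u)^2<(\gamma-\epsilon)\log n$ for all $j\notin\mathcal I$ is at most $\exp(-n^{1+\epsilon/2+o(1)})$. The unit sphere has a $1/n$-net of size at most $(3n)^n$. W.h.p., passing to the net changes each $\mathbf x_j'\mathbf u$ by $O(n^{-1/2})$. Hence
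$$\min_{\|\mathbf u\|=1}\max_{j\notin\mathcal I}(\mathbf x_j'\mathbf u)^2\ge\{\gamma-o_P(1)\}\log n.$$
Take $\mathbf u=\mathbf u_k$. The maximizing $j$ lies outside $\mathcal J_k$, and $1-L_{k+1}/L_k\ge(\mathbf x_j'\mathbf u_k)^2/\|\mathbf P^\perp_{\mathcal J_k}\mathbf x_j\|^2$. The denominator is at most $n+o_P(n)$. By Lemma 3(c), it is at most $0.6n$ for $k\ge m$. □

**Proof of Theorem 1.** Statement (7) follows from (i) and (ii). As $\widetilde k$ is nonincreasing in $a$, it suffices to bound it for $a=a_*\pm t$. Let $b=\sqrt a$, let $R$ be as in (4), and put $h=n^{-1/10}$. Let $\mathcal G$ be the set of multiples of $1/n$ in $[0,S_n]$.

We argue on the event that (11) and (13) hold and that no $Z_j$ oscillates by more than $\delta$ on any $[s,s+1/n]$ with $s\in\mathcal G$. This event holds w.h.p. All expectations below are computed without conditioning on it.

*Step 1. The search cannot stop very early.* Let $k^\circ$ be the first $k\le m$ with $(1-k/n)D_k\le a$, or $k^\circ=\infty$ if there is none. Let $\tau_j$ be the exit time of $Z_j$ from $(-b+\delta,b-\delta)$. If $k^\circ\le m$, choose $s^\circ\in\mathcal G$ with $s^\circ\le s_{k^\circ}<s^\circ+1/n$. From (3) and (13) we obtain:

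- (F1) For $k<k^\circ$ we have $s_{k+1}-s_k>a/n$, and hence $s_k<s^\circ$.
- (F2) If $k<k^\circ$ and $j=j_{k+1}\notin\mathcal I$, then $\tau_j\le s_k$.
- (F3) Every $j\notin\mathcal I$ with $|Z_j(s^\circ)|\ge b+h$ belongs to $\mathcal J_{k^\circ}$.

For fixed $s$, the number of $j$ with $|Z_j(s)|\ge b+h$ is binomial with mean $\{2+o(1)\}Rn/a^2$. By Chernoff's bound, w.h.p. it exceeds $Rn/a^2$ for all $s\in\mathcal G$. Then $k^\circ\ge Rn/a^2$ by (F3), so $\widetilde k\ge Rn/a^2$. If $k^\circ\le m$, (F1) also gives $s^\circ>h$.

*Step 2. Counting new arrivals.* In Steps 2 and 3 let $a=a_*-t$, so that $R\to e^{t/2}>1$. Define
$$T=\{z:b+h\le|z|\le b+2h\},\qquad N=\frac na\int_0^h\frac{h}{\sqrt{2\pi r}}\,dr=n^{17/20+o(1)}.$$
For $s\in\mathcal G$ with $s>h$, let
$$A_s=\#\{j\notin\mathcal I:\ s-h<\tau_j\le s,\ Z_j(s)\in T\}.$$

Start an OU process at $\pm(b-\delta)$ and run it for a time $r\in[n^{-1/6},h]$. Its position is normal with variance $\{1+o(1)\}r$. Its mean is within $O(bh)=o(\sqrt r)$ of every point of the nearer half of $T$. It therefore lies in $T$ with probability at least $\{1-o(1)\}h/\sqrt{2\pi r}$.

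Lemma 4(a) gives $P\{\tau_j\le S_n\}\to0$. By Lemma 4(b), the density of $\tau_j$ on $(0,S_n]$ is then at least $\{1-o(1)\}b\phi(b)$. Since $n^{-1/6}=o(h)$, the strong Markov property shows that the binomial variable $A_s$ satisfies
$$EA_s\ge\{1-o(1)\}\,p\,b\phi(b)\int_0^h\frac h{\sqrt{2\pi r}}\,dr=\{1-o(1)\}RN.$$

*Step 3. The search cannot collect them all.* Let
$$B_s=\#\{k<k^\circ\wedge m:\ j_{k+1}\notin\mathcal I,\ s-h<s_k<s,\ Z_{j_{k+1}}(s)\in T\}.$$
By Lemma 3(b), given $\mathcal H$ this is a sum of independent indicators.

From *any* starting point, an OU process lies in $T$ after a time $r\le h$ with probability at most $\{1+o(1)\}h/\sqrt{2\pi r}$. To see this, bound the density by its maximum on the half of $T$ nearer to the mean. The other half is at distance at least $b$ from the mean and contributes a negligible fraction. So, to first order, no selected variable is more likely to land in $T$ than one that has just reached the boundary.

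The lags $s-s_k$ in $B_s$ are more than $a/n$ apart. Bound the term with the smallest lag by 1, and compare the others with an integral. This gives
$$E(B_s\mid\mathcal H)\le1+\{1+o(1)\}N.$$
Chernoff's bound and a union bound now show that w.h.p. $A_s>B_s$ for all $s\in\mathcal G$ with $s>h$.

Suppose $k^\circ\le m$. By (F3), each $j$ counted in $A_{s^\circ}$ equals $j_{k+1}$ for some $k<k^\circ$. By (F1) and (F2), $s^\circ-h<\tau_j\le s_k<s^\circ$. Hence $A_{s^\circ}\le B_{s^\circ}$, a contradiction.

Thus w.h.p. $D_k>a$ for all $k\le m$. Lemma 5 extends this to all $k<n$, so $\widetilde k=n$. Almost surely $L_n=0$, while every smaller model has $L>0$, so Stage II deletes nothing. This proves (i).

*Step 4. The subcritical case.* Let $a=a_*+t$, so that $R\to e^{-t/2}<1$. Choose $\epsilon>0$ small, $\kappa$ large and then $C$ large, so that
$$C'\equiv e^{-t/2}\Big\{\frac{(1+\epsilon)C}{1-e^{-\kappa}}+2e^\kappa\Big\}<C.$$
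Put $k_2=\lceil Cn/a^2\rceil$ and $H=(1+\epsilon)C/a$. By Lemma 2(a) and (10) with $q=(1+\epsilon/4)\gamma$, w.h.p.
$$s_{k_2}-s_{k_1}\le M_{k_2}+o_P(1/\log n)\le(1+\epsilon/2)C/a.$$
Hence $[s_{k_1},s_{k_2}]\subset[s,s+H]$ for some $s\in\mathcal G$.

If $\widetilde k\ge k_2$, at least $k_2-k_1-d=\{C-o(1)\}n/a^2$ noise variables enter during this window. By (13), for each of them $|Z_j|$ reaches the level $\sqrt{(1-k_2/n)a}-\delta=b-o(1/b)$ in the window.

For fixed $s$, the number of processes reaching that level in $[s,s+H]$ is binomial. By stationarity and Lemma 4(a), its mean is at most $\{C'+o(1)\}n/a^2$. Chernoff's bound and a union bound over $\mathcal G$ give $\widetilde k<k_2$ w.h.p. Lemma 2(c) completes (ii). □

**Proof of Theorem 2.** Fix $t,\omega>0$, and let $a=a_*+t$ and $k=\lfloor\omega n/a\rfloor$. If $\widetilde k\ge k$, then $\log(L_{k_1}/L_k)\ge a(k-k_1)/n$. By Lemma 2(a), outside an event of vanishing probability this forces $M_k\ge x$ for a nonrandom $x=\omega-o(1/\log n)$.

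Now $x(n-d)=k\{a-o(1)\}$ and $e^{-a}a^3p^2/n^2=2\pi R^2\to2\pi e^{-t}$. Hence (9) gives
$$P\{\widetilde k\ge k\}\le o(1)+\Big\{2\pi e^{3-t}\,\frac{e^\omega-1}{\omega^3}+o(1)\Big\}^{k/2}.$$
For $\omega=3$ and $t=9/2$ the constant in braces is less than $0.992$. Monotonicity of $\widetilde k$ in $a$ then proves (i).

For any $\omega>0$ the constant is less than 1 when $t$ is large. Thus $a-a_*\to\infty$ implies $\widetilde k=o_P(n/\log n)$, and Lemma 2(c) gives (ii). □

**Proof of Theorem 3.** By rescaling we may take $\sigma=1$. The only property of $\widehat{\mathcal I}$ that we use is $\mathrm{IC}(\widehat{\mathcal I})\le\mathrm{IC}(\widehat{\mathcal I}_1)$.

*Step 1. Proof of (i).* Put $x(\mathcal J)=|\mathcal J|\log n/n$ and
$$G(x)=\log(e^{-\gamma x}+c)+x.$$
The function $G$ is strictly convex, and its minimizer on $[0,\infty)$ is $x_*=\gamma^{-1}\log(1/v)$.

Fix $x_0=1+\log(1+1/c)$. Models with $x(\mathcal J)>x_0$ have $\mathrm{IC}(\mathcal J)\ge G(0)+1-o_P(1)$. For the others, apply (10) with $q$ close to $\gamma$ on a fine finite grid of values of $k\log n/n$. This gives
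$$L(\mathcal J)/n\ge e^{-\gamma x(\mathcal J)}-o_P(1)\quad\text{uniformly over }x(\mathcal J)\le x_0.\tag{16}$$
In the other direction, Lemmas 2(a,b) and 5 give
$$L_k/n\le e^{-\gamma x(\mathcal J_k)}+o_P(1)\quad\text{uniformly over }k_1\wedge\widetilde k\le k\le\widetilde k.\tag{17}$$

Since IC decreases up to step $\widetilde k$, (17) gives $\mathrm{IC}(\widehat{\mathcal I}_1)\le G(0)+o_P(1)$. So w.h.p. $\widetilde x\equiv x(\widehat{\mathcal I}_1)\le x_0$, and $L_{\widetilde k}/n=e^{-\gamma\widetilde x}+o_P(1)$.

The stopping rule and Lemma 5 imply $\{\gamma-o_P(1)\}L_{\widetilde k}\le L_{\widetilde k}+nc_0$. This says $G'(\widetilde x)\ge-o_P(1)$, whence $\widetilde x\ge x_*-o_P(1)$. The range in (17) therefore contains a $k$ with $x(\mathcal J_k)=x_*+o_P(1)$, and
$$\mathrm{IC}(\widehat{\mathcal I})\le\mathrm{IC}(\mathcal J_k)\le G(x_*)+o_P(1).$$
By (16) and strict convexity, $x(\widehat{\mathcal I})\xrightarrow{P}x_*$ and $\mathrm{IC}(\widehat{\mathcal I})\xrightarrow{P}G(x_*)$. This is (8).

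*Step 2. The upper bound in (ii).* For $\theta<1$, Step 1 gives $|\widehat{\mathcal I}|=o_P(n/\log n)$ and $L(\widehat{\mathcal I})/n\xrightarrow{P}1$. Fix $i\in\mathcal I$, delete column $i$, and regard $\beta_i\mathbf x_i+\boldsymbol\varepsilon$ as the noise. By (16) for this regression, all models of size $o(n/\log n)$ omitting $i$ have $L/n\ge1+\beta_i^2-o_P(1)$. Hence $\mathcal I\subset\widehat{\mathcal I}$ w.h.p.

While $\mathcal J_k\subsetneq\mathcal I$, a missing true variable has $D_{j,k}$ of order $n$, and all noise variables have $D_{j,k}=O_P(\log n)$. So w.h.p. $\mathcal J_d=\mathcal I$ and $\widetilde k\ge d$, which gives $\mathrm{IC}(\widehat{\mathcal I})\le\mathrm{IC}(\mathcal I)$.

Let $f=|\widehat{\mathcal I}\setminus\mathcal I|$ and fix a small $\epsilon>0$. Where $L/n=1+o_P(1)$, increments of $\log L$ are $1+c+o_P(1)$ times those of $\log(L/n+c_0)$. Consequently $M_f\ge(1+c-\epsilon)f\log n/n$ w.h.p.

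By (10), for a nonrandom integer $f$ with $\max(1,n^{\theta+\epsilon})\le f\le n/\log n$, this inequality has probability at most $n^{-\epsilon f/3}$. Summing over $f$ shows that $f<\max(1,n^{\theta+\epsilon})$ w.h.p. In particular, $f=0$ w.h.p. if $\theta<0$.

*Step 3. The lower bound in (ii).* Let $0<\epsilon<\theta<1$ and $k_3=d+\lceil n^{\theta-\epsilon}\rceil$. At each $s\in\mathcal G$, the number of $j$ with $Z_j(s)^2\ge(1+c+\epsilon)\log n$ is binomial with mean $n^{\theta-\epsilon/2+o(1)}$. W.h.p. all these counts exceed $k_3$, so one such variable is available at every step $k<k_3$. By (13) and the oscillation bound, $D_k\ge(1+c+\epsilon/2)\log n$ at these steps.

By (16), $L_k/n=1+o_P(1)$ uniformly for $d\le k\le k_3$. Each step from $d$ to $k_3$ therefore lowers IC by at least $\epsilon'\log n/n$, for a constant $\epsilon'>0$. Thus w.h.p.
$$\epsilon'n^{\theta-\epsilon}\frac{\log n}n\le\mathrm{IC}(\mathcal I)-\mathrm{IC}(\widehat{\mathcal I})\le M_f\le(2\alpha+1)f\,\frac{\log n}n.$$
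The last inequality follows by summing (10) over $k$ with $q=2\alpha+1$. Hence $f\ge n^{\theta-2\epsilon}$ w.h.p. □
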